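# Iterative State- and Control-Dependent Model Predictive Control: Short Proofs of Local Contraction and of Stability under Cost Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of Kamaldar's main guarantees for iterative state- and control-dependent model predictive control. We assume pseudo-linear dynamics with locally Lipschitz coefficients, constant weightings, and closed constraint sets with the origin in their interiors. Near the origin, the iteration is a contraction whose rate is at most proportional to the norm of the state. If the linearization is stabilizable and the stage weightings are positive definite, then Riccati-based terminal ingredients give recursive feasibility and asymptotic stability under exact minimization. Stability persists under early termination, provided that the applied sequences are feasible and cost no more than the shifted warm start. The proofs leave the state factored out and examine only the matrix that multiplies it. This eliminates the linearization remainder and the perturbation estimates for the subproblem. It also removes the original assumptions of differentiability, global bounds on the coefficients, and a quadratic bound on the initial cost.

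**Keywords:** nonlinear model predictive control, pseudo-linear systems, contraction, terminal set, suboptimal MPC

## 1 Introduction

Model predictive control (MPC) enforces constraints by optimizing over a receding horizon [1,2]. For a nonlinear plant the optimization is generally nonconvex. One remedy is to write the dynamics with state- and control-dependent coefficients (SCDCs), freeze the coefficients along a predicted trajectory, solve the resulting quadratic program (QP), and repeat. Such iterations appear in optimal control [3] and in quasi-linear-parameter-varying MPC [4], where they have been studied as Newton-type methods [5,6]. We consider the version called iSCD-MPC, introduced by Kamaldar and Bernstein [7] and analyzed by Kamaldar [8].

The main results of [8] are local contraction of the iteration (Proposition 2 there), recursive feasibility (Theorem 1), and asymptotic stability under exact minimization (Theorem 2) or under feasibility and cost descent (Theorem 3). The three theorems rest on a terminal set (Proposition 1) obtained by the method of Chen and Allgöwer [9]. That method bounds the error of the linearization, as do the standard discrete-time treatments [2, Sec. 2.5.5], [10, Sec. 3.1].

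This paper reproves all five results without using any lemma of [8]. We assume locally Lipschitz coefficients and, for the terminal set and the closed loop, a stabilizable linearization and positive-definite stage weightings. There are three simplifications.

First, the terminal descent inequality is exactly the inequality $x^{\rm T}D(x)x\ge0$ for a continuous matrix function $D$ with $D(0)\succ0$. No remainder has to be estimated (Proposition 1).

Second, the iteration map is a locally Lipschitz matrix function times the first predicted state. Compactness then gives contraction near the origin (Theorem 1).

Third, a single argument covers the optimal and the early-terminated closed loops, the latter under feasibility and descent (Theorem 2). It requires only that the initial cost vanish as the initial condition tends to zero. In both cases this follows from continuity, so no quadratic upper bound has to be derived or assumed.

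Several ingredients are borrowed. Shifting a control sequence and summing the cost decrease is classical [1,11]. Scokaert, Mayne, and Rawlings [12] extended that argument to suboptimal sequences, and they also obtained Lyapunov stability from small controls and a continuous cost. We use their argument without change. Lyapunov matrix inequalities for parameter-dependent coefficients are standard in robust MPC [13], and continuity of the closed-loop coefficient at the origin underlies the local theory of state-dependent Riccati control [14].

Sections 2–4 fix the notation, the problem, and the algorithm. Section 5 contains the proofs, Section 6 compares them with earlier ones, and Section 7 concludes.

## 2 Notation

We write $\mathbb N$ for the nonnegative integers, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $(a,b)$ for a stacked vector. For symmetric $M$, the relations $M\succ0$ and $M\succeq0$ mean positive definite and positive semidefinite, and $\lambda_{\min}(M)$ is the smallest eigenvalue.

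We use the following facts from calculus. Continuously differentiable maps are locally Lipschitz, as are sums, products, and compositions of locally Lipschitz maps. A locally Lipschitz map is bounded and Lipschitz on every compact subset of its domain.

## 3 Problem Formulation

The plant is

$$
x_{k+1}=f(x_k,u_k),\qquad f(x,u)=A(x,u)x+B(x,u)u, \tag{1}
$$

where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The extended state is $z_k\triangleq(x_k,u_k)$, and $z_0$ is given. The constraint sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal U\subseteq\mathbb R^m$ are closed and contain the origin in their interiors.

Fix a horizon $\ell\ge2$. The *rollout* of $U=(v_1,\ldots,v_{\ell-1})\in\mathbb R^{m(\ell-1)}$ from $\xi\in\mathbb R^n$ is the sequence $y_1,\ldots,y_\ell$ defined by $y_1\triangleq\xi$ and $y_{j+1}\triangleq f(y_j,v_j)$. For constant weightings $Q\succeq0$, $P\succeq0$, and $R\succ0$, define

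$$
q(x,u)\triangleq x^{\rm T}Qx+u^{\rm T}Ru,\qquad V_{\rm f}(x)\triangleq x^{\rm T}Px,
$$

$$
J(\xi,U)\triangleq V_{\rm f}(y_\ell)+\sum_{j=1}^{\ell-1}q(y_j,v_j). \tag{2}
$$

We omit the factor $\tfrac12$ used in [8].

The controller operates with a one-step delay. At step $k$, it predicts from

$$
\xi_k\triangleq f(x_k,u_k)=x_{k+1},
$$

selects a sequence $U_k$, and takes $u_{k+1}$ to be the first entry of $U_k$. We write $J_k\triangleq J(\xi_k,U_k)$.

As in [8], the origin is *asymptotically stable* if $\sup_k\|z_k\|\to0$ as $z_0\to0$, and $z_k\to0$ for all $z_0$ near the origin. When a hypothesis on the sequences $U_k$ is used to conclude asymptotic stability, it is required for all such $z_0$.

## 4 iSCD-MPC Algorithm

### 4.1 Iterative QP

Given $(\xi,U)$ with rollout $y_1,\ldots,y_\ell$, the frozen prediction model is

$$
\eta_1=\xi,\qquad \eta_{j+1}=A(y_j,v_j)\eta_j+B(y_j,v_j)\mu_j,\quad j\in\{1,\ldots,\ell-1\}.
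$$

In stacked form, $\eta=\Phi\xi+\Gamma\mu$. The entries of $\Phi=\Phi(\xi,U)$ and $\Gamma=\Gamma(\xi,U)$ are polynomials in the entries of the matrices $A(y_j,v_j)$ and $B(y_j,v_j)$.

Let $\mathcal Q\triangleq{\rm diag}(Q,\ldots,Q,P)$ and $\mathcal R\triangleq{\rm diag}(R,\ldots,R)$. The iterate that follows $U$ solves

$$
\min_\mu\ \eta^{\rm T}\mathcal Q\eta+\mu^{\rm T}\mathcal R\mu
\quad\text{subject to}\quad
\eta=\Phi\xi+\Gamma\mu\in\mathcal X^{\ell},\quad \mu\in\mathcal U^{\ell-1}, \tag{3}
$$

which is a QP when $\mathcal X$ and $\mathcal U$ are polyhedra. Since $\mathcal R+\Gamma^{\rm T}\mathcal Q\Gamma\succ0$, the problem without the state and control constraints has the unique minimizer

$$
\mathcal M(\xi,U)\triangleq G(\xi,U)\,\xi,\qquad
G\triangleq-(\mathcal R+\Gamma^{\rm T}\mathcal Q\Gamma)^{-1}\Gamma^{\rm T}\mathcal Q\Phi. \tag{4}
$$

### 4.2 Terminal Control Law

Let $A_0\triangleq A(0,0)$ and $B_0\triangleq B(0,0)$. If $(A_0,B_0)$ is stabilizable and $Q\succ0$, then the Riccati equation

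$$
P=A_0^{\rm T}PA_0-A_0^{\rm T}PB_0(2R+B_0^{\rm T}PB_0)^{-1}B_0^{\rm T}PA_0+2Q \tag{5}
$$

has a unique stabilizing solution, and this solution is positive definite [15]. The terminal control law is $x\mapsto Kx$, where

$$
K\triangleq-(2R+B_0^{\rm T}PB_0)^{-1}B_0^{\rm T}PA_0 .
$$

In terms of $K$, equation (5) reads

$$
P-(A_0+B_0K)^{\rm T}P(A_0+B_0K)=2(Q+K^{\rm T}RK). \tag{6}
$$

### 4.3 Warm Starting

If $U_k=(v_1,\ldots,v_{\ell-1})$ has rollout $y_1,\ldots,y_\ell$ from $\xi_k$, then its *shift* is

$$
U_k^+\triangleq(v_2,\ldots,v_{\ell-1},Ky_\ell).
$$

The algorithm starts from $U_{0|1}\triangleq(u_0,\ldots,u_0)$ at step $0$, and from $U_{k|1}\triangleq U_{k-1}^+$ at each later step. It obtains $U_{k|i+1}$ by solving (3) at $(\xi_k,U_{k|i})$, and it applies $U_k\triangleq U_{k|\rho_k}$. In [8], a tolerance and an iteration cap determine the index $\rho_k\ge1$. Our proofs allow any stopping rule.

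## 5 Theoretical Analysis

We use two assumptions.

**(A1)** $A$ and $B$ are locally Lipschitz.

**(A2)** $(A_0,B_0)$ is stabilizable, $Q\succ0$, and $P$ is the stabilizing solution of (5).

Under (A1), the map $f$, the rollout, and $J$ are locally Lipschitz and vanish when their arguments are zero.

### 5.1 Terminal Set

**Proposition 1.** Consider the system (1), and assume (A1) and (A2). Then there exists $\alpha>0$ such that every $x$ in $\mathcal X_{\rm f}\triangleq\{x: V_{\rm f}(x)\le\alpha\}$ satisfies

$$
x\in\mathcal X,\qquad Kx\in\mathcal U,\qquad q(x,Kx)+V_{\rm f}(f(x,Kx))\le V_{\rm f}(x). \tag{7}
$$

*Proof.* By (1), $f(x,Kx)=F(x)x$, where $F(x)\triangleq A(x,Kx)+B(x,Kx)K$. The inequality in (7) therefore says that $x^{\rm T}D(x)x\ge0$, where

$$
D(x)\triangleq P-F(x)^{\rm T}PF(x)-Q-K^{\rm T}RK .
$$

The symmetric matrix $D(x)$ is continuous in $x$, and (6) gives $D(0)=Q+K^{\rm T}RK\succ0$. Hence all three conditions in (7) hold on a neighborhood of the origin. Since $P\succ0$, that neighborhood contains $\mathcal X_{\rm f}$ for small $\alpha>0$. ∎

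### 5.2 Receding-Horizon Optimal Control Problem

From now on, $\alpha>0$ is *any* level for which (7) holds on $\mathcal X_{\rm f}$. In particular, it may be the level chosen in [8].

A sequence $U\in\mathcal U^{\ell-1}$ is *feasible for* ${\rm OCP}_k$ if its rollout from $\xi_k$ lies in $\mathcal X$ and ends in $\mathcal X_{\rm f}$. The problem ${\rm OCP}_k$ is to minimize $J(\xi_k,\cdot)$ over these sequences. Let $\mathcal F_\ell$ be the set of extended states $z_k$ for which a feasible sequence exists. The *descent condition* is

$$
J(\xi_{k+1},U_{k+1})\le J(\xi_{k+1},U_k^+),\qquad k\in\mathbb N. \tag{8}
$$

### 5.3 Contraction of the SCDC Iteration

Fix any $\delta>0$, and let $\mathcal B\triangleq\{U\in\mathbb R^{m(\ell-1)}:\|U\|\le\delta\}$.

**Theorem 1.** Consider the iteration map (4), and assume (A1). Then there exist $c_0\ge1$ and $c_{\mathcal M}>0$ such that, for all $\|\xi\|\le\delta$ and $U,\hat U\in\mathcal B$,

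$$
\|\mathcal M(\xi,U)\|\le c_0\|\xi\|,\qquad
\|\mathcal M(\xi,U)-\mathcal M(\xi,\hat U)\|\le c_{\mathcal M}\|\xi\|\,\|U-\hat U\|. \tag{9}
$$

For any such constants, any $\gamma\in(0,1)$, and any $\xi$ satisfying

$$
\|\xi\|\le\min\{\delta/c_0,\ \gamma/c_{\mathcal M}\}, \tag{10}
$$

the following are true:

- (*i*) $\mathcal M(\xi,\cdot)$ maps $\mathcal B$ into itself and is Lipschitz on $\mathcal B$ with constant $\gamma$.
- (*ii*) $\mathcal M(\xi,\cdot)$ has exactly one fixed point $U_\star$ in $\mathcal B$.
- (*iii*) If $U^{(1)}\in\mathcal B$ and $U^{(i+1)}=\mathcal M(\xi,U^{(i)})$, then $\|U^{(i)}-U_\star\|\le\gamma^{i-1}\|U^{(1)}-U_\star\|$ for all $i\ge1$.

Moreover, there exists $r>0$ such that, for all $\|\xi\|\le r$ and $U\in\mathcal B$, the unique solution of the constrained problem (3) is $\mathcal M(\xi,U)$.

*Proof.* The matrices $A(y_j,v_j)$ and $B(y_j,v_j)$ are locally Lipschitz functions of $(\xi,U)$. The matrices $\Phi$, $\Gamma$, and $G$ are smooth functions of these, because the matrix inverted in (4) is always positive definite. Hence $\Phi$, $\Gamma$, and $G$ are bounded and Lipschitz on the compact set $\{\|\xi\|\le\delta\}\times\mathcal B$. Since $\mathcal M=G\xi$, this gives (9).

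Statement (*i*) follows from (9) and (10). Statements (*ii*) and (*iii*) follow from the Banach fixed-point theorem on the closed ball $\mathcal B$.

Finally, $\mu=G\xi$ and $\eta=(\Phi+\Gamma G)\xi$ tend to zero with $\xi$, uniformly in $U\in\mathcal B$. For small $\xi$, the unconstrained minimizer therefore satisfies the constraints of (3), and so it is the unique solution. ∎

**Remark 1.** The constants produced in [8] satisfy (9), so Theorem 1 covers the same region (10). Compactness also recovers their uniformity over plants. Suppose that $A$ and $B$ are continuously differentiable, and that they and their first derivatives are bounded by $L$. By the chain rule, $G$ and $\partial G/\partial U$ are fixed continuous functions of $\xi$, $U$, and the values and first derivatives of $A$ and $B$ along the rollout. These arguments lie in a compact set determined by $L$ and $\delta$. Since $\mathcal B$ is convex, $c_0$ and $c_{\mathcal M}$ can be chosen to depend only on $L$, $\delta$, $\ell$, and the weightings.

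**Remark 2.** The statement of [8, Prop. 2] introduces $c_0$ and $c_{\mathcal M}$ in its hypothesis, whereas its proof constructs them. We follow the proof, because arbitrary constants do not suffice. For example, take $n=m=1$, $\ell=2$, $A=4\sin u$, $B=R=1$, and $Q=\tfrac12$. Then $P=1$ and $\mathcal M(\xi,U)=-2\xi\sin U$. The values $\xi=\delta=c_0=1$ and $\gamma=c_{\mathcal M}=\tfrac12$ satisfy (10), but $\mathcal M(1,1)\notin\mathcal B$.

### 5.4 Recursive Feasibility and Asymptotic Stability

**Theorem 2.** Consider the system (1) under receding-horizon control, and assume (A1) and (A2). Let $\mathcal X_{\rm f}$ be as in Section 5.2, and let $\lambda\triangleq\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}$. Then the following are true:

- (*i*) If $U_k$ is feasible for ${\rm OCP}_k$, then $U_k^+$ is feasible for ${\rm OCP}_{k+1}$.

- (*ii*) If every $U_k$ is feasible and (8) holds, then
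$$
\lambda\sum_{k=1}^\infty\|z_k\|^2\le J_0, \tag{11}
$$
and thus $z_k\to0$. If also $J_0\to0$ as $z_0\to0$, then the origin is asymptotically stable.

- (*iii*) Suppose that each $U_k$ is chosen to minimize ${\rm OCP}_k$. For every $z_0\in\mathcal F_\ell$, this choice is possible at all steps, $z_k\in\mathcal F_\ell$ for all $k$, and $z_k\to0$. The origin is asymptotically stable.

- (*iv*) Suppose that the sequences $U_k$ are generated by iSCD-MPC with any stopping rule, are feasible, and satisfy (8). Then $z_k\to0$, and the origin is asymptotically stable.

*Proof.* To prove (*i*), let $U_k=(v_1,\ldots,v_{\ell-1})$ have rollout $y_1,\ldots,y_\ell$, and put $y_{\ell+1}\triangleq f(y_\ell,Ky_\ell)$. Then $z_{k+1}=(y_1,v_1)$ and $\xi_{k+1}=y_2$, so the rollout of $U_k^+$ from $\xi_{k+1}$ is $y_2,\ldots,y_{\ell+1}$. Applying (7) at $y_\ell$ gives $Ky_\ell\in\mathcal U$ and $V_{\rm f}(y_{\ell+1})\le\alpha$. Thus $y_{\ell+1}\in\mathcal X_{\rm f}\subseteq\mathcal X$, and $U_k^+$ is feasible.

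To prove (*ii*), observe that the shift deletes the term $q(z_{k+1})$ from (2) and replaces $V_{\rm f}(y_\ell)$ by $q(y_\ell,Ky_\ell)+V_{\rm f}(y_{\ell+1})$. By (7), the replacement does not increase the cost. Hence (8) gives

$$
J_{k+1}\le J_k-q(z_{k+1})\le J_k-\lambda\|z_{k+1}\|^2 .
$$

Summing and using $J_k\ge0$ yields (11). In particular, $\sup_{k\ge1}\|z_k\|^2\le J_0/\lambda$, which gives the stability assertion.

To prove (*iii*), note that the feasible sequences form a closed set and that $J$ is continuous with $J(\xi,U)\ge\lambda\|U\|^2$. A minimizer therefore exists whenever $z_k\in\mathcal F_\ell$. By (*i*) and induction, this is the case at every step, and optimality implies (8). For small $z_0$, the zero sequence is feasible, because its rollout tends to zero with $z_0$. Thus $\mathcal F_\ell$ is a neighborhood of the origin, and $J_0\le J(\xi_0,0)\to0$ as $z_0\to0$. Now (*ii*) applies.

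To prove (*iv*), let $z_0$ be so small that $U_{0|1}\in\mathcal B$ and $\|\xi_0\|\le\min\{r,\delta/c_0\}$. By Theorem 1 and induction, each later iterate at step $0$ is given by $\mathcal M$ and has norm at most $c_0\|\xi_0\|\le\delta$. Whatever the value of $\rho_0$,

$$
\|U_0\|\le\max\{\sqrt{\ell-1}\,\|u_0\|,\ c_0\|\xi_0\|\}.
$$

Hence $J_0=J(\xi_0,U_0)\to0$ as $z_0\to0$, and (*ii*) applies. ∎

**Remark 3.** Statement (*iii*) contains [8, Thms. 1 and 2]. Statement (*ii*) contains [8, Thm. 3], whose stability assertion assumes $J_0\le c_V\|z_0\|^2$ near the origin for some $c_V>0$. Neither statement uses Theorem 1. Statement (*iv*) shows that the assumption on $J_0$ can be deleted without modifying the algorithm.

## 6 Comparison with Earlier Proofs

Table 1 lists the arguments that are no longer needed.

**Table 1.** Steps in [8] and their replacements.

| Result in [8] | Argument in [8] | Argument here |
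|---|---|---|
| Terminal set (Prop. 1) | Subtract the linearization, bound the remainder quadratically, and absorb the cross terms | $D$ is continuous and $D(0)\succ0$ |
| Contraction (Prop. 2) | Bound the rollout and its sensitivity recursively, estimate $\Phi$ and $\Gamma$, perturb the inverse Hessian, and split the difference into three terms | $G$ is locally Lipschitz |
| Optimal closed loop (Thms. 1, 2) | Shift and sum, then bound the value function using a growth bound on $f$ and a second candidate generated by the terminal law | Shift and sum, then compare with $U=0$ |
| Early termination (Thm. 3) | Repeat the Lyapunov argument under an assumed quadratic bound | Use the same inequality (11), with no bound assumed |

The terminal-set constructions in [2,9,10] assume twice continuously differentiable dynamics and estimate the linearization error. The proof of Proposition 1 uses only continuity of $A$ and $B$ at the origin. The Newton-type viewpoint of [5,6] involves optimality systems and derivatives of the dynamics, and neither appears in the proof of Theorem 1. The suboptimal theory of [16,17] constructs a Lyapunov function on pairs consisting of a state and a warm start, with an additional condition on the warm start near the origin. That construction also yields robustness, but the nominal results considered here do not require it.

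The hypotheses are weaker as well. In [8], $A$ and $B$ are continuously differentiable, globally Lipschitz, and, for the contraction and stability results, globally bounded. Assumption (A1) replaces all three conditions. It admits the saturation factor $\sigma(u)/u$ used in the examples of [8], which is Lipschitz but not differentiable.

## 7 Conclusions

For pseudo-linear dynamics with locally Lipschitz coefficients, local contraction follows from the regularity of the matrix $G$. Under (A2), the terminal set follows from the continuity of the matrix $D$. One classical cost comparison then gives the feasibility and stability theorems of [8].

As in [8], the contraction is local, the terminal penalty in the stability results is constant, and the early-termination result assumes feasibility and descent. The proofs establish the existence of $\alpha$, $c_0$, and $c_{\mathcal M}$ without giving formulas for them. The auxiliary results of [8], including those on the optimality gap, penalty adaptation, disturbances, and output feedback, are not treated here.
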